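\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\adom}{\mathrm{adom}}
\newcommand{\step}{\mathrm{step}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\pt}{\mathrm{pt}}
\newcommand{\EF}{\mathsf{EF}\,}
\newcommand{\AG}{\mathsf{AG}\,}
\newcommand{\dia}{\langle\!-\!\rangle}
\newcommand{\bx}{[\!-\!]}
\newcommand{\exC}{\exists^{\C}}
\newcommand{\temp}{\mathsf{State}(\mathit{temp})}
\newcommand{\LIT}{\mu\mathcal{L}_A^{\mathrm{IT}}}
\newcommand{\LH}{\mu\mathcal{L}^{\mathrm{H}}}
\newcommand{\dllite}{\textit{DL-Lite}$_{\mathcal{A}}$}

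\begin{document}

\title{Verification of Inconsistency-Aware Knowledge and Action Bases over
Decidable Data Domains:\\ A Logic for Which Run-Boundedness Is Necessary and
Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inconsistency-aware Knowledge and Action Bases (KABs) evolve a \dllite{}
knowledge base through actions that call deterministic services, and repair it
after each action. A first-order $\mu$-calculus is known to be decidable over
KABs that are run-bounded and compare values only for equality. We extend this
result to KABs that use the predicates of a countable data domain, and to a
logic that also quantifies over runs, over sets of time points and, subject to
a syntactic restriction, over sets of histories. For this logic we prove a
converse as well: verification over any single KAB is decidable if and only if
the KAB is run-bounded and its data domain has a decidable first-order theory.
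When run-boundedness fails, undecidability arises already from one set
quantifier in front of a $\mu$-calculus formula that reads the recorded service
results. Over a domain with equality only, it also arises from two run
quantifiers, and verification over each KAB is either decidable or equivalent
to truth in second-order arithmetic.
\end{abstract}

\section{Introduction}

Processes that manipulate knowledge and acquire new data have infinitely many
states, and their verification is undecidable in general. \emph{Knowledge and
Action Bases} (KABs) \cite{KAB13} model such processes by a Description Logic
knowledge base together with actions that rewrite its ABox. Calvanese,
Kharlamov, Montali, Santoso and Zheleznyakov \cite{CKMSZ13} made KABs
\emph{inconsistency-aware}, by letting a repair step follow each action. Their
main theorem states that the first-order $\mu$-calculus $\LIT$ is decidable over
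KABs that are \emph{run-bounded} \cite{DCDS13}, that is, whose runs each
encounter at most a fixed number of values.

This result was later extended to Golog programs and to further repair
mechanisms \cite{CMS15}. The strongest extension of the logic that we know of is
due to Calvanese, De~Giacomo, Montali and Patrizi \cite{CDMP18}. They decide the
$\mu$-calculus with unrestricted first-order quantification over generic
systems whose states have bounded size. The state of a KAB records all past
service calls, so for KABs their hypothesis is again run-boundedness. In
neighbouring models, branching-time verification is decidable with dense orders
\cite{CDM15} and with monotonicity or periodicity constraints \cite{FMW22}.
With linear arithmetic it is undecidable even for feedback-free systems
\cite{FMW22}.

However, these results give only sufficient conditions. Moreover, their logics
have no means to compare two runs, which is needed to ask whether the choices
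of the repair service affect an outcome. Nor can they name a repair policy and
refer to it later.

We introduce a logic $\LH$ that can do both, and we determine exactly which
KABs can be verified against it. The following holds for every KAB with
deterministic services, under each of the four repair semantics of
\cite{CKMSZ13}.
\begin{itemize}
\item If the KAB is run-bounded, verification reduces to the first-order theory
of its data domain. This covers, for instance, Presburger arithmetic. It
contains the decidability theorems of \cite{CKMSZ13} for the repair semantics,
and the instance of \cite{CDMP18} for KABs.
\item If the KAB is not run-bounded, verification over this very KAB is
undecidable. It suffices to add to $\LIT$ access to the service call map and a
single outermost set quantifier. The use of repairs is essential here: the
statement fails if inconsistent updates are rejected.
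\item If the KAB is not run-bounded and its domain has equality only, then
first-order properties of two runs are undecidable too, without access to the
map. The whole logic is then equivalent to second-order arithmetic.
\end{itemize}
The converse concerns these extensions of $\LIT$. We do not claim that
run-boundedness is necessary for $\LIT$ itself.

The constructs of $\LH$ come from several sources. Set quantifiers over
histories are those of quantified CTL with tree semantics \cite{LM14}. Monadic
quantification over time, combined with quantification over data, is used for
single runs in \cite{AAAMR16}. Run quantifiers come from the logics for
hyperproperties \cite{CFKMRS14,CFHH19}, a first-order version of which has been
applied to workflows \cite{FMSZ17}. Our proofs use the coding of paths by
$\omega$-words \cite{Tho92}, the composition method \cite{FV59}, and
Walukiewicz's analysis of monadic second-order logic (MSO) on trees
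\cite{Wal02}. Arithmetic has been encoded in hyperlogics before, to obtain lower
bounds for satisfiability \cite{FKTZ23}.

Complete proofs are given in the appendix.

\section{Preliminaries}

\subsection{Data Domains and Knowledge Bases}

A \emph{data domain} $\D$ is a structure with a countably infinite universe
$\C$ of \emph{values}, finitely many relations, and one constant for each
element of a finite set $\C_0\subseteq\C$ of \emph{distinguished} values. Its
first-order theory, with equality and these constants, is $\Th(\D)$. This theory
is decidable, for example, for $(\mathbb{Z},+,<)$ and for the ordered field of
real algebraic numbers. A domain is \emph{pure} if it has no relation besides
equality. The KABs of \cite{CKMSZ13} are KABs over a pure domain.

A \dllite{} knowledge base \cite{PLCD08} consists of a TBox $T$ and an ABox $A$.
The ABox is a finite set of facts $N(d)$ and $P(d,e)$ over values, which act as
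standard names, and $\adom(A)$ is the set of values in it. We use the following
standard facts. The empty ABox is consistent with $T$. Consistency and the
certain answers to unions of conjunctive queries (UCQs) are computable, and they
are invariant under renaming the values that the query does not mention.

\smallskip\noindent\textbf{Queries.}
For a UCQ $q$, the atom $[q]$ holds of the certain answers to $q$. An \emph{ECQ}
is built from such atoms by Boolean connectives and quantifiers, with all
variables ranging over $\adom(A)$. We also allow in ECQs the atomic formulas of
$\D$, which we call \emph{built-in atoms}.

\subsection{KABs Under Repair Semantics}

We recall the model of \cite{CKMSZ13}. A KAB is a tuple
$\K=(T,A_0,\Gamma,\Pi)$, where $A_0$ is an ABox consistent with $T$, $\Gamma$ is
a finite set of actions, and $\Pi$ is a finite set of rules. It mentions only
distinguished values, and uses a finite set $\F$ of function symbols, called
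\emph{services}.

A rule $Q\mapsto\gamma$ enables the action $\gamma$ with any answer to the ECQ
$Q$ as parameters. An action is a finite set of effects
$[q^+]\land Q^-\rightsquigarrow E$. Here $Q^-$ is an ECQ that filters the answers
to $q^+$, and $E$ is a set of facts whose terms are distinguished values,
parameters, free variables of $q^+$, or services applied to these. Executing the
action on $A$ collects the instances of each $E$ for all answers to its
left-hand side. The resulting set of facts may contain \emph{calls}
$f(\vec d\,)$.

A \emph{state} is a pair $s=\langle A,m\rangle$, where the \emph{service call
map} $m$ is a finite partial function from calls to values. It is \emph{stable}
if $A$ does not contain the reserved fact $\temp$, where
$\mathit{temp}\in\C_0$. The initial state is $s_0=\langle A_0,\emptyset\rangle$.
There are two kinds of steps $s\Rightarrow s'$.
\begin{itemize}
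\item An \emph{action step} starts in a stable state and executes an enabled
action. Calls on which $m$ is defined are replaced by their recorded results.
The other calls are \emph{new}. They receive arbitrary results in $\C$, which
are added to $m$. The next ABox consists of the facts so obtained and $\temp$.
\item A \emph{repair step} starts in a state that is not stable. It keeps $m$,
removes $\temp$, and repairs the ABox. Under the \emph{b-semantics} it chooses a
maximal subset consistent with $T$. Under the \emph{c-semantics} it takes the
intersection of all these subsets. The \emph{eb-} and \emph{ec-semantics}
further add facts $\mathsf{Viol}(\ell)$, where the labels $\ell\in\C_0$ name the
violated TBox assertions.
\end{itemize}
Unless stated otherwise, a KAB comes with any one of these four semantics.

A \emph{history} is a finite path from $s_0$, and it is stable if its last state
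is. Histories form a tree, in which the stable ones are those with an even
number of steps. A \emph{run} is a maximal path from $s_0$. A finite run is made
infinite by repeating its last state.

\smallskip\noindent\textbf{Run-boundedness.}
Let $\val(s)$ consist of $\C_0$ and the values that occur in $A$ or $m$. Three
properties are immediate from the definitions.
\begin{description}
\item[(P1)] The map only grows. The arguments of a new call lie in $\C_0$ or in
the ABox of the stable state that issues it. Every value in
$\val(s')\setminus\val(s)$ is the result of a new call.
\item[(P2)] If an enabled action issues new calls, then every choice of their
results is recorded in some stable state two steps later.
\item[(P3)] Over a pure domain, renaming the values of a run by an injection
that fixes $\C_0$ gives a run.
\end{description}
A KAB is \emph{run-bounded} if there is a common bound on the number of values
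that occur in the ABoxes of a run. The result of each call appears in the ABox
produced by its action step. By (P1), a KAB is therefore run-bounded iff there
is a $b$ such that $|\val(s)\setminus\C_0|\le b$ for all reachable $s$. We call
such a $b$ a \emph{bound} for $\K$.

\begin{example}\label{ex:kab}
Over $(\mathbb{Z},+,<)$, let $T=\{\mathsf{Acc}\sqsubseteq\neg\mathsf{Rej}\}$ and
$A_0=\{\mathsf{Open}(c)\}$. One action, enabled when $\mathsf{Open}$ is
nonempty, obtains two prices:
\[
[\mathsf{Open}(x)]\rightsquigarrow\{\mathsf{Offer}(f(x)),\mathsf{Offer}(g(x))\}.
\]
A second action, enabled when $\mathsf{Offer}$ is nonempty, assesses them:
\begin{align*}
[\mathsf{Offer}(x)]\land x<100&\rightsquigarrow\{\mathsf{Acc}(x)\},\\
[\mathsf{Offer}(x)\land\mathsf{Offer}(y)]\land y<x&\rightsquigarrow\{\mathsf{Rej}(x)\}.
\end{align*}
An affordable offer that is undercut by the other one causes an inconsistency.
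This KAB has bound $2$.
\end{example}

\section{Verification Formalism}

The logic $\LH$ has two layers.

\smallskip\noindent\textbf{State formulas.}
These are given by
\[
\Phi:=\alpha\mid\neg\Phi\mid\Phi_1\land\Phi_2\mid\exists x.\Phi\mid\dia\Phi
\mid Z\mid\mu Z.\Phi\mid\exC x.\Phi\mid\exists Z.\Phi ,
\]
where $Z$ occurs positively in the body of $\mu Z$. We impose one restriction:
\emph{a state formula does not contain both a quantifier $\exC x$ and a
quantifier $\exists Z$.}

State formulas are evaluated at the nodes of the tree of histories. An atom
$\alpha$ refers to the last state $s=\langle A,m\rangle$, and its arguments are
variables or distinguished values. It is a built-in atom, an atom $[q]$, a test
$N(x)$ or $P(x,y)$ for membership in $A$, or a \emph{call atom} $f(\vec x)=y$,
which holds if $m$ records this result. The quantifier $\exists x$ ranges over
$\val(s)$, the quantifier $\exC x$ over $\C$, and the quantifier $\exists Z$
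over all sets of histories. The formula $\dia\Phi$ says that some child
satisfies $\Phi$, and $\mu$ denotes the least fixpoint. We use the usual duals,
such as $\bx$, and the abbreviations
\[
\EF\Phi=\mu Y.(\Phi\lor\dia\dia Y),\qquad \AG\Phi=\neg\EF\neg\Phi .
\]
The truth of a state formula at a node depends only on the subtree at that
node. If no set variable is free, it thus depends only on the last state.

\smallskip\noindent\textbf{Run formulas.}
The formulas of $\LH$ are given by
\[
\varphi:=\Phi@(\pi,t)\mid\beta\mid t<t'\mid t\in S\mid\neg\varphi\mid
\varphi_1\land\varphi_2\mid\exists\pi.\varphi\mid\exists t.\varphi\mid
\exists S.\varphi\mid\exC x.\varphi .
\]
Here $\pi$ ranges over runs, $t$ over $\Nat$, and $S$ over subsets of $\Nat$,
while $\beta$ is a built-in atom. The state formula $\Phi$ may have free data
variables, but no free set variables. The atom $\Phi@(\pi,t)$ says that $\Phi$
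holds in the state of $\pi$ at time $t$. We identify a closed state formula
$\Phi$ with $\forall\pi.\,\Phi@(\pi,0)$, and write $\Th(\K)$ for the set of
$\LH$ sentences true of $\K$.

Formulas without $\exists Z$ are invariant under unfolding, and quantifiers can
be relativized to $\adom(A)$. Hence $\LH$ contains $\LIT$, as well as the
$\mu$-calculus with unrestricted quantification of \cite{CDMP18}.

\begin{example}
Let $\mathit{same}_N$ stand for
$\forall t.\forall^{\C}x.(N(x)@(\pi,t)\leftrightarrow N(x)@(\pi',t))$. The
sentence
\[
\forall\pi.\forall\pi'.(\mathit{same}_{\mathsf{Offer}}\to\mathit{same}_{\mathsf{Acc}})
\]
says that the offers determine what is accepted. It holds in
Example~\ref{ex:kab} under the c-semantics. It fails under the b-semantics, as
the offers $10$ and $20$ show. The state formula
\[
\AG\bx\bigl(\dia Z\land\forall Y.(\dia(Z\land Y)\to\bx(Z\to Y))\bigr)
\]
says that $Z$ selects exactly one repair after each action step. With it, one
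can quantify over history-dependent repair policies, with any alternation.
\end{example}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\K$ be a KAB over a data domain $\D$, under the b-, c-, eb- or
ec-semantics. Then $\Th(\K)$ is decidable if and only if $\K$ is run-bounded and
$\Th(\D)$ is decidable. If $\D$ is pure and $\K$ is not run-bounded, then
$\Th(\K)$ is many-one equivalent to truth in second-order arithmetic.
\end{theorem}

Every sentence of $\D$ is an $\LH$ sentence, so the condition on $\Th(\D)$ is
necessary. The rest follows from Theorems~\ref{thm:dec}, \ref{thm:sets}
and~\ref{thm:runs} below.

\section{Verification of Run-Bounded KABs}

The abstraction of \cite{CKMSZ13} keeps one successor for each pattern of
equalities among service results. This does not preserve $\LH$. Set quantifiers
can count successors, run quantifiers compare values on different branches, and
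built-in atoms distinguish values with the same pattern. We instead eliminate
the dynamics altogether.

\begin{theorem}\label{thm:dec}
There is an algorithm that, with an oracle for $\Th(\D)$, takes a run-bounded
KAB $\K$ over $\D$ and an $\LH$ formula $\varphi(\vec x)$ whose free variables
are data variables, and computes a first-order formula of $\D$ that holds of the
same tuples. It does not need a bound for $\K$ as input.
\end{theorem}

The proof describes a state by a finite \emph{skeleton} and by the list of
values seen so far. Along a branch this list grows at most $b$ times. By
induction from the longest lists to the shortest, we assign to each list one of
finitely many types, each definable in $\D$. The type counts, up to a threshold,
the extensions of the list that have each possible type. The skeleton and the
type determine the truth of a given state formula. A run is then a tuple of $b$
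values together with an $\omega$-word of skeletons, and these two components can
be treated separately.

In particular, $\LH$ is decidable over the weakly acyclic KABs of
\cite{CKMSZ13}, which are shown there to be run-bounded. No elementary algorithm
exists, even for a fixed KAB, because $\LH$ contains MSO over $(\Nat,<)$
\cite{Mey75}.

The restriction on state formulas cannot be dropped.

\begin{theorem}\label{thm:mix}
There is a KAB with bound $2$ over a pure domain for which verification becomes
undecidable if a state formula may contain both $\exists Z$ and $\exC x$.
\end{theorem}

Similarly, combining set quantifiers that span several runs with comparisons of
time across runs is undecidable already for finite systems \cite{CFHH19}. This
is why the variables $Z$ are confined to the first layer.

\section{Verification Without Run-Boundedness}

Undecidability for KABs is usually shown by constructing a KAB that simulates a
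machine. Here the KAB is given, and all we know is that it is not run-bounded.
The whole reduction must therefore be carried by the formula.

\subsection{Quantifying over Sets of Histories}

A \emph{one-set sentence} is a closed state formula $\exists Z.\Phi$, where
$\Phi$ contains no set quantifier and no $\exC$, and its modalities come in
pairs. As in $\LIT$, such a sentence inspects stable states only.

\begin{theorem}\label{thm:sets}
Let $\K$ be a KAB over any data domain that is not run-bounded.
\begin{enumerate}
\item It is undecidable whether $\K$ satisfies a given one-set sentence.
\item If some run of $\K$ contains infinitely many values, then truth in
second-order arithmetic reduces to the verification over $\K$ of closed state
formulas without $\exC$.
\end{enumerate}
\end{theorem}

The idea is that a KAB that is not run-bounded keeps issuing new calls. By (P2),
each of them may return any value seen before, whatever the TBox says. By
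marking the branch on which the call returns $d$, the set $Z$ makes a history
point to $d$. Such pointers suffice to draw an arbitrary graph on the values.

\subsection{Comparing Runs}

A \emph{two-run sentence} has the form $\exists\pi.\exists\pi'.\varphi$, where
$\varphi$ quantifies only over time points and values, and its state formulas
contain no modalities, set variables or call atoms.

\begin{theorem}\label{thm:runs}
Let $\K$ be a KAB over a pure domain that is not run-bounded.
\begin{enumerate}
\item It is undecidable whether $\K$ satisfies a given two-run sentence.
\item $\Th(\K)$ is many-one equivalent to truth in second-order arithmetic. The
lower bound needs no modalities, set variables or call atoms.
\end{enumerate}
\end{theorem}

Here the formula compares two renamed copies of one run. The values they share
may appear in a different order in each copy, and this encodes an arbitrary
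matching between the times at which values first appear.

\subsection{From Repair to Standard Semantics}

Under the \emph{standard} semantics there are no repair steps and no marker
$\temp$, and an action step with an inconsistent result is discarded
\cite{CKMSZ13}. Property (P2) then fails, and so does Theorem~\ref{thm:sets}.

\begin{theorem}\label{thm:std}
There is a KAB over a pure domain that is not run-bounded under the standard
semantics, and for which, under that semantics, verification of closed state
formulas without $\exC$ is decidable.
\end{theorem}

A TBox can thus force a service to return fresh values only, as long as
violations are rejected. Once violations are repaired, the branches on which old
values return are present again.

\section{Conclusion}

We have shown that run-boundedness suffices for verifying inconsistency-aware
KABs against $\LH$ over every data domain with a decidable theory, and that for
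this logic it is necessary for each individual KAB. Two questions remain. One is
the exact complexity of the fragments of $\LH$ with a fixed number of quantifier
alternations. The other is to identify the domains, besides the pure ones, over
which two-run sentences already force run-boundedness.

\appendix

\section{Run-Bounded KABs}

The \emph{graded} $\mu$-calculus extends the propositional one with the
modalities ``at least $n$ successors satisfy''. Its formulas have the same truth
value at a vertex of a graph and at the root of the unfolding from that vertex.
We use two published results.
\begin{description}
\item[(K1)] The MSO theory of $(\Nat,<)$ is decidable \cite{Buc62}.
\item[(K2)] Given an MSO sentence over the child relation and finitely many
unary predicates, one can compute a closed graded $\mu$-calculus formula that
holds at the roots of exactly the labelled trees that satisfy the sentence. The
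trees may have arbitrary branching (\cite{Wal02}; see \cite{JL04} for this
formulation).
\end{description}

\subsection{Skeletons and Types}

Fix fresh symbols $\#1,\#2,\dots$, called \emph{placeholders}. A
\emph{skeleton of size $j$} is a state $\sigma$ over the vocabulary of $\K$
(including $\mathsf{State}$ and $\mathsf{Viol}$) and the values
$\C_0\cup\{\#1,\dots,\#j\}$, in which each of these placeholders is the result
of a call. There are finitely many skeletons of each size, and $s_0$ is one of
size $0$. A tuple $\vec d$ is \emph{admissible} if its entries are distinct and
lie in $\C\setminus\C_0$. For an admissible $\vec d$ of length $j$, let
$\sigma[\vec d\,]$ be the state obtained by replacing each $\#l$ by $d_l$.

Fix a computable linear order on the calls over $\C_0$ and the placeholders. Let
$\sigma$ and $\sigma'$ have sizes $j\le j'$. We say that $\sigma'$
\emph{follows} $\sigma$ if
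\begin{itemize}
\item its map extends the map of $\sigma$ by calls with arguments in
$\C_0\cup\{\#1,\dots,\#j\}$, and
\item the placeholders $\#(j+1),\dots,\#j'$ are numbered in the order of the
least calls that return them.
\end{itemize}

\begin{lemma}\label{lem:step}
For skeletons $\sigma,\sigma'$ of sizes $j\le j'$, one can compute a formula
$\step_{\sigma,\sigma'}(y_1,\dots,y_{j'})$ of $\D$ that holds of a tuple
$\vec d\vec e$ with $|\vec d\,|=j$ iff the tuple is admissible, $\sigma'$ follows
$\sigma$, and $\sigma[\vec d\,]\Rightarrow\sigma'[\vec d\vec e\,]$. Each
successor of $\sigma[\vec d\,]$ arises in this way from exactly one pair
$(\sigma',\vec e\,)$.
\end{lemma}

\begin{proof}
Consider the finitely many truth assignments to the built-in atoms over
$\C_0\cup\{\#1,\dots,\#j\}$. Given one of them, every ECQ can be evaluated on
$\sigma$, since its variables range over the ABox. Repairs and violated
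assertions can be computed on $\sigma$ as well. So we can decide whether
$\sigma\Rightarrow\sigma'$ under that assignment, reading the results of the
calls from $\sigma'$. All these computations commute with replacing the
placeholders by an admissible tuple that realizes the assignment. If $\sigma'$
follows $\sigma$, the required formula states that the tuple is admissible and
realizes one of the successful assignments. Otherwise it is $\mathit{false}$.

By (P1), the additional values of a successor are results of new calls, whose
arguments lie in $\C_0$ or $\vec d$. The tuple $\vec d$ therefore determines the
order of these calls. Listing the additional values by their least calls gives
the only possible $\vec e$, and $\vec e$ determines $\sigma'$.
\end{proof}

We set $\step_{\sigma,\sigma'}=\mathit{false}$ if $\sigma'$ has smaller size
than $\sigma$.

\begin{lemma}\label{lem:bound}
With an oracle for $\Th(\D)$, one can decide whether a given $b$ is a bound for
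$\K$.
\end{lemma}

\begin{proof}
Suppose it is not, and take a shortest path from $s_0$ to a state with more than
$b$ values outside $\C_0$. By Lemma~\ref{lem:step}, this path has the form
$\sigma_0[\vec d_0],\dots,\sigma_n[\vec d_n]$, where each tuple is a prefix of
the next. The skeletons $\sigma_0,\dots,\sigma_{n-1}$ have size at most $b$.
They are pairwise distinct, since equal skeletons would give equal states. The
size of $\sigma_n$ is greater than $b$ and at most $b+|\F|(b+|\C_0|)^r$, where
$r$ is the largest arity of a service.

Only finitely many sequences of skeletons starting with $s_0$ meet these
conditions. The number $b$ fails to be a bound iff, for one of them, the
existential closure of $\bigwedge_{i<n}\step_{\sigma_i,\sigma_{i+1}}$ holds in
$\D$.
\end{proof}

For a run-bounded $\K$, we can thus find a bound $b$ by trying $0,1,2,\dots$. Fix
this $b$. From now on, skeletons have size at most $b$, and admissible tuples
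have length at most $b$.

For $k\in\Nat$, let $G_k$ be the following graph. Its vertices are the triples
$(\sigma,\vec d,\vec a)$, where $\vec d$ is admissible, $|\vec d\,|$ is the size
of $\sigma$, and $\vec a\in\C^i$ for some $i\le k$. The tuple $\vec a$ will hold
the values of the variables of a formula. There are three kinds of edges from
$(\sigma,\vec d,\vec a)$:
\begin{itemize}
\item \emph{step} edges to $(\sigma',\vec d\vec e,\vec a)$, whenever
$\D\models\step_{\sigma,\sigma'}(\vec d\vec e\,)$;
\item \emph{push} edges to $(\sigma,\vec d,\vec a a')$ for all $a'\in\C$, if
$i<k$;
\item a \emph{pop} edge to $(\sigma,\vec d,a_1\dots a_{i-1})$, if $i>0$.
\end{itemize}
A set $p$ of vertices is \emph{definable} if, for each $\sigma$ and $i$, there is
a formula $p_{\sigma,i}(\vec y,\vec x)$ of $\D$ such that a vertex
$(\sigma,\vec d,\vec a)$ with $|\vec a|=i$ belongs to $p$ iff
$\D\models p_{\sigma,i}(\vec d,\vec a)$.

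\begin{lemma}\label{lem:types}
Let $\psi$ be a closed $\mu$-calculus formula with graded modalities for step
edges, ordinary modalities for push and pop edges, and definable sets as atoms.
Then the set of vertices of $G_k$ that satisfy $\psi$ is definable. With an
oracle for $\Th(\D)$, its definition can be computed from $\psi$ and the
definitions of the atoms.
\end{lemma}

\begin{proof}
Let $N\ge1$ bound the grades in $\psi$. For an admissible $\vec d$ of length $j$
and $\vec a\in\C^i$ with $i\le k$, we define an object $\loc(\vec d,\vec a)$, and
put
\[
\tp(\vec d,\vec a)=\bigl(\loc(\vec d,a_1\dots a_l)\bigr)_{0\le l\le i}.
\]
The object $\loc(\vec d,\vec a)$ consists of:
\begin{enumerate}
\item[(a)] the numbers $j$ and $i$, and the truth values of
$p_{\sigma,i}(\vec d,\vec a)$ and $\step_{\sigma'',\sigma}(\vec d\,)$, for all
atoms $p$ of $\psi$, all $\sigma$ of size $j$, and all $\sigma''$;
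\item[(b)] for each $\tau$, the minimum of $N$ and the number of nonempty tuples
$\vec e$ such that $\vec d\vec e$ is admissible and
$\tp(\vec d\vec e,\vec a)=\tau$;
\item[(c)] if $i<k$, the set $\{\loc(\vec d,\vec aa')\mid a'\in\C\}$.
\end{enumerate}
Item (b) refers to a larger $j$, and item (c) to the same $j$ and a larger $i$.
So this is a valid induction, downwards on $j$ and then downwards on $i$. The
same induction computes, for each $j$ and $i$, finite lists of candidate values
of $\loc$ and $\tp$, and for each candidate a formula of $\D$ defining the tuples
that have this value. Indeed, (b) needs only counting up to $N$, and (c) needs
only ordinary quantifiers. The oracle tells which candidates are realized.

Let the \emph{class} of a vertex $(\sigma,\vec d,\vec a)$ be
$(\sigma,\tp(\vec d,\vec a))$. There are finitely many classes, and each is a
definable set. The class of a vertex effectively determines the following.
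\begin{itemize}
\item The atoms that hold at the vertex, by (a).
\item The class of its pop successor, by dropping the last entry of $\tp$.
\item The set of classes of its push successors, by appending the elements of
(c).
\item The number, capped at $N$, of its step successors in each class
$(\sigma',\tau)$. If $\sigma'$ has size $j$, the only candidate is
$(\sigma',\vec d,\vec a)$, and (a) tells whether it is a successor. If $\sigma'$
is larger, then $\tau$ records the truth value of $\step_{\sigma,\sigma'}$. The
number is given by (b) if this value is true, and is $0$ otherwise.
\end{itemize}
Hence each modality of $\psi$ maps unions of classes to unions of classes, in a
computable way, and so do the Boolean connectives. By induction on subformulas,
the same holds for fixpoints: when the free set variables denote unions of
classes, so do all approximants, and these stabilize after finitely many rounds.
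Thus $\psi$ denotes a computable union of classes.
\end{proof}

\begin{lemma}\label{lem:state}
Let $\Phi(x_1,\dots,x_n)$ be a state formula without free set variables, and
$\sigma$ a skeleton. With an oracle for $\Th(\D)$, one can compute a formula
$\delta_{\Phi,\sigma}(\vec y,\vec x)$ of $\D$ such that, whenever
$\sigma[\vec d\,]$ is reachable, it satisfies $\Phi(\vec a)$ iff
$\D\models\delta_{\Phi,\sigma}(\vec d,\vec a)$.
\end{lemma}

\begin{proof}
Let $\sigma[\vec d\,]$ be reachable. By Lemma~\ref{lem:step}, and since $b$ is a
bound, the unfolding of the step edges from $(\sigma,\vec d,\vec a)$ is
isomorphic to the subtree at any history that ends in $\sigma[\vec d\,]$.

Consider an atom whose arguments are distinguished values or specified entries
of $\vec d$ and $\vec a$. We take it to be false at vertices that lack one of
these entries. The vertices at which it holds form a definable set. This is
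clear for a built-in atom. Any other atom holds iff its tuple of arguments
equals one of finitely many tuples over $\C_0$ and $\vec d$, which can be
computed from $\sigma$. The condition $a_l\in\val(\sigma[\vec d\,])$ is definable
for the same reason.

By the restriction on state formulas, one of two cases applies.

\smallskip\noindent\textbf{Case 1: $\Phi$ contains no $\exC$.}
Take $k=n$, and read each free variable $x_l$ as $a_l$. Replace each subformula
$\exists x.\Psi$ by
\[
\bigvee_{c\in\C_0}\Psi[x/c]\ \lor\
\bigvee_{1\le l\le b}\bigl(\mathit{has}_l\land\Psi[x/\#l]\bigr).
\]
Here $\mathit{has}_l$ holds at the vertices whose skeleton has size at least
$l$, and an argument $\#l$ is read as the entry $d_l$ of the current vertex. This
replacement preserves truth on the unfolding, under every valuation of the set
variables. Indeed, truth at a node depends only on the subtree at that node, and
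once the entry $d_l$ exists it is the same throughout the subtree.

The resulting formula is built from finitely many definable sets by Boolean
connectives, $\dia$, fixpoints and set quantifiers. Its truth at the root is
expressed by an MSO sentence, since a least fixpoint is the intersection of all
prefixed points. By (K2), it is equivalent to a graded $\mu$-calculus formula.
That formula can be evaluated on $G_k$ in place of the unfolding, and
Lemma~\ref{lem:types} applies.

\smallskip\noindent\textbf{Case 2: $\Phi$ contains no set quantifier.}
Then $\Phi$ is invariant under unfolding, so we may evaluate it on the graph of
step edges between pairs $(\sigma,\vec d\,)$. Write each $\exists x$ as a
quantifier $\exC x$ relativized to $\val$. Let the \emph{depth} of an occurrence
of a subformula be $n$ plus the number of data quantifiers above it, and let $k$
be the largest depth. Rename the variables so that a quantifier at depth $i$
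binds $x_{i+1}$, and so that each set variable $Z$ is bound once, at a depth that
we call $i_Z$.

Define a translation $\Psi\mapsto\Psi^\circ$ as follows. In atoms, $x_l$ is read
as $a_l$. The modality $\dia$ becomes the step modality, and $\exC x_{i+1}$
becomes the push modality. An occurrence of $Z$ at depth $i$ becomes $Z$
preceded by $i-i_Z$ pop modalities. Boolean connectives and fixpoints are kept.

We claim the following for each subformula $\Psi$ at depth $i$, each
$\vec a\in\C^i$, and each valuation $V$ of the set variables in $G_k$. The vertex
$(\sigma,\vec d,\vec a)$ satisfies $\Psi^\circ$ under $V$ iff
$(\sigma,\vec d\,)$ satisfies $\Psi(\vec a)$ when each free $Z$ denotes
\[
\{(\sigma',\vec d')\mid(\sigma',\vec d',a_1\dots a_{i_Z})\in V(Z)\}.
\]
The proof is by induction on $\Psi$. All cases except $\mu Z.\Psi'$ follow
directly from the definition of the edges. In that case $i_Z=i$. By the
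induction hypothesis, whether a vertex with last component $\vec a$ satisfies
$\Psi'^\circ$ depends on $V(Z)$ only through the vertices with the same last
component. On these vertices, the operator defined by $\Psi'^\circ$ is the one
defined by $\Psi'(\vec a)$. So the approximants agree at every ordinal stage, and
hence so do the least fixpoints.

It remains to apply Lemma~\ref{lem:types} to $\Phi^\circ$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dec}}

We translate $\varphi$ into a logic with two disjoint parts: first-order logic
over $\D$, and MSO over $(\Nat,<)$.

Represent a run variable $\pi$ by a tuple $\vec y^{\,\pi}$ of $b$ data variables
and by one set of times $S^\pi_\sigma$ for each skeleton $\sigma$. A formula with
fewer than $b$ arguments is applied to the corresponding prefix of
$\vec y^{\,\pi}$. Let $\mathit{dead}_\sigma$ be the formula that
Lemma~\ref{lem:state} gives for $\neg\dia\mathit{true}$. Let $\mathit{run}(\pi)$
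say that the sets $S^\pi_\sigma$ partition $\Nat$, that $0\in S^\pi_{s_0}$, and
that for all $t$,
\[
\bigvee_{\sigma,\sigma'}\bigl(t\in S^\pi_\sigma\land t+1\in S^\pi_{\sigma'}\land
\step_{\sigma,\sigma'}(\vec y^{\,\pi})\bigr)\ \lor\
\bigvee_{\sigma}\bigl(t\in S^\pi_\sigma\land t+1\in S^\pi_\sigma\land
\mathit{dead}_\sigma(\vec y^{\,\pi})\bigr).
\]
An assignment that satisfies $\mathit{run}(\pi)$ describes the sequence whose
state at a time $t\in S^\pi_\sigma$ is $\sigma[\vec y^{\,\pi}]$. By induction on
$t$, these states are reachable. So $\mathit{dead}_\sigma$ has its intended
meaning, and the sequence is a run. Conversely, by Lemma~\ref{lem:step} and the
choice of $b$, every run is described by such an assignment.

Now replace each quantifier over $\pi$ by quantifiers over $\vec y^{\,\pi}$ and
the sets $S^\pi_\sigma$, relativized to $\mathit{run}(\pi)$. Replace each atom
$\Phi@(\pi,t)$, where $\Phi$ has free variables $\vec z$, by
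\[
\bigvee_\sigma\bigl(t\in S^\pi_\sigma\land
\delta_{\Phi,\sigma}(\vec y^{\,\pi},\vec z)\bigr).
\]
By Lemma~\ref{lem:state}, the result is equivalent to $\varphi$.

No atom of the result mentions both data and time. Every such formula can be
rewritten as a finite disjunction $\bigvee_l(\xi_l\land\zeta_l)$, where $\xi_l$
is a formula of $\D$, $\zeta_l$ is an MSO formula over $(\Nat,<)$, and no free
variable is added. This follows by induction, as in \cite{FV59}. Boolean
connectives are handled by passing to disjunctive normal form. An existential
quantifier distributes over the disjunction, and then applies to only one of the
two conjuncts.

For the translation of $\varphi$, the $\zeta_l$ are sentences, which we decide by
(K1). The output is the disjunction of the $\xi_l$ for which $\zeta_l$ is true.
\qed

\subsection{Proof of Theorem~\ref{thm:mix}}

Take a TBox without assertions, $A_0=\{\mathsf{Start}(c)\}$, and one action that
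is always enabled and has the effect
$[\mathsf{Start}(x)]\rightsquigarrow\{P(f(x),g(x))\}$. This KAB has bound $2$.
The histories with two steps correspond bijectively to the pairs $(d,e)\in\C^2$,
and the history for $(d,e)$ ends with the ABox $\{P(d,e)\}$.

Let $\chi$ be a first-order sentence without equality over one binary relation
$P$. Obtain $\chi^*$ by letting all quantifiers range over $\C$ and replacing
each atom $P(x,y)$ by $\dia\dia(Z\land P(x,y))$. Then $\exists Z.\chi^*$ holds
iff $\chi$ has a model with universe $\C$. In the absence of equality, this is
the case iff $\chi$ is satisfiable. Satisfiability of such sentences is
undecidable \cite{BGG97}. \qed

\section{KABs That Are Not Run-Bounded}

We use the following form of Trakhtenbrot's theorem (see \cite{ELTT65}).
\begin{description}
\item[(K3)] It is undecidable whether a first-order sentence holds in some
nonempty finite undirected graph without loops.
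\end{description}
The next lemma is a standard coding, which we recall for completeness.

\begin{lemma}\label{lem:arith}
Truth in second-order arithmetic reduces to truth in $(\Nat,<)$ of sentences
that quantify over numbers and over partial injections from $\Nat$ to $\Nat$.
\end{lemma}

\begin{proof}
Sets are the domains of partial injections. We have $x+y=z$ iff $x\le z$ and some
partial injection maps $[0,y)$ onto $[x,z)$. The multiples of $x$ form the least
set that contains $0$ and is closed under adding $x$. For $x>0$, the least
positive common multiple of $x$ and $x+1$ is $x^2+x$, which defines squaring.
Finally, $(x+y)^2=x^2+2xy+y^2$ defines multiplication.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sets}}

Call a step \emph{growing} if it enlarges $\val$. By (P1), a growing step is an
action step that issues a new call. From a state with $v$ values it adds at most
$|\F|v^r$ values, where $r$ is the largest arity of a service. Since $\K$ is not
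run-bounded, its runs therefore contain arbitrarily many growing steps.

\smallskip\noindent\textbf{Pointers.}
Call a stable history $u$ \emph{open} if some action enabled at $u$ issues a new
call. For each open $u$, fix one such action with its parameters. By (P2), for
each $d\in\C$ we can fix a history $u^d$, two steps below $u$, in which all new
calls of this action return $d$. Define
\[
\pt_Z(x)=\bigvee_{f\in\F}\exists\vec y.\Bigl(\neg\exists z.\bigl(f(\vec y)=z\bigr)
\land\dia\dia\bigl(Z\land f(\vec y)=x\bigr)\Bigr).
\]
The arguments of a new call belong to the state that issues it. So $\pt_Z(d)$
holds at a stable history $u$ iff $Z$ contains a history two steps below $u$ in
which a new call has returned $d$. This can happen only if $u$ is open. Moreover:
\begin{quote}
$(\ast)$ If all elements of $Z$ have the form $v^e$, then $\pt_Z(d)$ holds at a
stable history $u$ iff $u$ is open and $u^d\in Z$.
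\end{quote}

\smallskip\noindent\textbf{Claim 1.}
Let
\begin{align*}
\mathit{vertex}(x)&=\EF\pt_Z(x),\\
\mathit{edge}(x,y)&=(x\neq y)\land\EF(\pt_Z(x)\land\pt_Z(y)).
\end{align*}
Given a sentence $\chi$ about graphs, obtain $\chi^*$ by relativizing its
quantifiers to $\mathit{vertex}$ and replacing its edge relation by
$\mathit{edge}$. Consider the one-set sentence
\[
\exists Z.\,\EF\bigl((\exists x.\,\mathit{vertex}(x))\land\chi^*\bigr).
\]
Suppose it holds, and let $s$ be the last state of a history that witnesses the
outer $\EF$. At that history, the two formulas define a nonempty undirected graph
without loops on a subset of the finite set $\val(s)$. This graph satisfies
$\chi$.

Conversely, let $\chi$ hold in a graph with $n\ge1$ vertices and $\ell$ edges.
Take a run with at least $2n+\ell$ growing steps. Let $u$ be its first stable
history after the $n$-th growing step. The last state of $u$ has at least $n$
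values, and we identify the vertices with $n$ of them. Let $u_1,\dots,u_{n+\ell}$
be the histories at which the next $n+\ell$ growing steps start. They are
distinct and open, and each has $u$ as a prefix. List the singletons of vertices
and the edges as sets $e_1,\dots,e_{n+\ell}$, and put
\[
Z=\{u_i^d\mid 1\le i\le n+\ell,\ d\in e_i\}.
\]
By $(\ast)$, the formulas $\mathit{vertex}$ and $\mathit{edge}$ define exactly
the given graph at $u$. So the sentence holds, and Claim~1 follows from (K3).

\smallskip\noindent\textbf{Claim 2.}
We construct a formula that is evaluated at the root. There, as in \cite{LM14},
\[
\EF X\land\forall Y.\bigl(\EF(X\land Y)\to\AG(X\to Y)\bigr)
\]
says that $X$ contains exactly one stable history. We can thus quantify over
stable histories $u$, represented by such sets $X_u$. The formula
$\EF(X_u\land\Psi)$ says that $\Psi$ holds at $u$. In particular,
$\EF(X_u\land\EF X_v)$ says that $u$ is a prefix of $v$.

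Call a pair of sets $(I,W)$ a \emph{frame} if the stable histories in $I$ form a
nonempty chain without a last element, and each of them satisfies
\[
(\exists x.\,\pt_W(x))\ \land\
\forall x.\bigl(\pt_W(x)\to\neg\dia\dia\EF(I\land\pt_W(x))\bigr).
\]
By the previous paragraph, being a frame is expressible.

A frame exists. A run with infinitely many values has infinitely many growing
steps. For $i\ge0$, let $d_i$ be a value added by its $(i+1)$-th growing step,
and let $u_i$ be the history at which its $(i+2)$-th growing step starts. By
$(\ast)$, the sets $I=\{u_i\mid i\in\Nat\}$ and $W=\{u_i^{d_i}\mid i\in\Nat\}$
form a frame.

Now take any frame, and let $u_0,u_1,\dots$ be its chain, which is isomorphic to
$(\Nat,<)$. Let $D_i$ be the set of values $d$ of the last state of $u_i$ such
that $\pt_W(d)$ holds at $u_i$. The sets $D_i$ are nonempty and pairwise
disjoint, and every $u_i$ is open. For a set $Z$, let $H_Z$ consist of the pairs
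$(i,j)$ such that $u_i$ satisfies
\[
\exists x.\bigl(\pt_W(x)\land\EF(X_{u_j}\land\pt_Z(x))\bigr).
\]
Every $H\subseteq\{(i,j)\mid i\le j\}$ has the form $H_Z$. To see this, choose
$d_i\in D_i$ and put $Z=\{u_j^{d_i}\mid(i,j)\in H\}$. Then $H_Z=H$, by $(\ast)$
and the disjointness of the $D_i$.

It follows that the relations $H_Z\cup H_{Z'}^{-1}$ are exactly the binary
relations on $\Nat$. Take a sentence as in Lemma~\ref{lem:arith}. Let its number
variables range over the chain, and its injection variables over the pairs
$(Z,Z')$ for which $H_Z\cup H_{Z'}^{-1}$ is a partial injection. The latter is a
first-order condition on the chain. The sentence is true iff some frame satisfies
its translation. \qed

\subsection{Proof of Theorem~\ref{thm:runs}}

Let $\mathit{live}(x)$ be the state formula saying that the state is stable, that
$x\notin\C_0$, and that $x$ occurs in the ABox. Define
\begin{align*}
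\mathit{born}(x,\pi,t)&=\mathit{live}(x)@(\pi,t)\land
\neg\exists t'.\bigl(t'<t\land\mathit{live}(x)@(\pi,t')\bigr),\\
M_{\pi,\pi'}(t,t')&=\exC x.\bigl(\mathit{born}(x,\pi,t)\land
\mathit{born}(x,\pi',t')\bigr).
\end{align*}
For a run $\rho$, let $B_\rho$ be the set of times at which some value is born in
$\rho$.

\begin{lemma}\label{lem:koenig}
If $\D$ is pure and $\K$ is not run-bounded, then $B_\rho$ is infinite for some
run $\rho$.
\end{lemma}

\begin{proof}
Enumerate $\C\setminus\C_0$ as $c_1,c_2,\dots$. Consider the steps between states
$s$ such that $\val(s)\setminus\C_0$ is an initial segment of this enumeration.
Each segment supports finitely many states, and the number of values that a step
from a given state can add is bounded. So this graph is finitely branching. By
(P1) and (P3), every history can be renamed into a path of the graph. As $\K$ is
not run-bounded, infinitely many of its states are reachable from $s_0$.

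By K\"onig's lemma, the graph has an infinite path $\rho$ from $s_0$ without
repeated states. This is a run with infinitely many values. By (P1), it issues
infinitely many distinct calls. Since $\F$ is finite, these calls have infinitely
many distinct values as arguments. By (P1) again, each such argument outside
$\C_0$ is live at some time. Only finitely many values are born at each time, so
$B_\rho$ is infinite.
\end{proof}

\begin{lemma}\label{lem:match}
Let $\D$ be pure, let $\rho$ be a run, and let $g$ be a partial injection from
$B_\rho$ to $B_\rho$. Then there are runs $\pi,\pi'$ such that $M_{\pi,\pi'}$ is
the graph of $g$.
\end{lemma}

\begin{proof}
Let $U$ be the set of values of $\rho$ outside $\C_0$. For each $t\in B_\rho$,
choose a value $r_t$ born at $t$. These values are distinct. Split
$\C\setminus\C_0$ into two infinite sets $\C_1$ and $\C_2$, and take injections
$h\colon U\to\C_1$ and $h_2\colon U\to\C_2$. Define $h'(r_{g(t)})=h(r_t)$ for $t$
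in the domain of $g$, and $h'(d)=h_2(d)$ for all other $d\in U$. Since $g$ is a
partial injection, $h'$ is well defined and injective.

Extend $h$ and $h'$ by the identity on $\C_0$. By (P3), $\pi=h(\rho)$ and
$\pi'=h'(\rho)$ are runs. Outside $\C_0$, they share exactly the values $h(r_t)$
with $t$ in the domain of $g$. The value $h(r_t)$ is born at time $t$ in $\pi$
and at time $g(t)$ in $\pi'$.
\end{proof}

\noindent\textbf{Claim 1.}
Two runs $\pi,\pi'$ define a graph as follows, where $M=M_{\pi,\pi'}$. The
vertices are the times $v$ with $M(v,v)$. A time $t$ \emph{belongs} to the
greatest vertex $v\le t$, if there is one. Two distinct vertices are adjacent if
$M$ relates, in either direction, a time belonging to one of them and a time
belonging to the other. These definitions quantify only over times and values.
For each sentence $\chi$ about graphs, we can therefore write a two-run sentence
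saying that there is a greatest vertex and that the graph satisfies $\chi$. If it
holds, then $\chi$ holds in a nonempty finite undirected graph without loops.

Conversely, let $\chi$ hold in such a graph on $\{1,\dots,n\}$. Take $\rho$ from
Lemma~\ref{lem:koenig}. Choose times $t_{i,j}\in B_\rho$, for $1\le i\le n$ and
$0\le j\le n$, that increase with the lexicographic order of $(i,j)$. Put
$g(t_{i,0})=t_{i,0}$ for all $i$, and $g(t_{i,j})=t_{j,i}$ whenever $\{i,j\}$ is
an edge. This is a partial injection. For the runs given by
Lemma~\ref{lem:match}, the vertices are the times $t_{i,0}$, and $t_{i,j}$
belongs to $t_{i,0}$. So these runs define a copy of the given graph. Claim~1
follows from (K3).

\smallskip\noindent\textbf{Claim 2.}
Take a sentence as in Lemma~\ref{lem:arith}. Translate it into the $\LH$ sentence
saying that there is a run $\rho$ such that $B_\rho$ is infinite and the given
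sentence holds under the following reading. Number variables range over $B_\rho$.
Injection variables range over the relations $M_{\pi,\pi'}$ that are partial
injections from $B_\rho$ to $B_\rho$.

A run with infinite $B_\rho$ exists by Lemma~\ref{lem:koenig}. For every such
run, $(B_\rho,<)$ is isomorphic to $(\Nat,<)$, and by Lemma~\ref{lem:match} the
injection variables range over all partial injections on it. So the translation
preserves truth. It uses no modalities, set variables or call atoms.

For the reduction in the other direction, identify $\C$ with $\Nat$. States and
histories are then coded by numbers, and both the step relation and the atoms are
computable. Runs, sets of times and sets of histories are coded by sets of
numbers, and a least fixpoint is the intersection of all prefixed points. The
semantic clauses of $\LH$ thus translate each sentence effectively into an
equivalent sentence of second-order arithmetic. \qed

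\section{Standard KABs}

\subsection{Proof of Theorem~\ref{thm:std}}

Fix $c\in\C_0$. Let $T=\{\mathsf{Last}\sqsubseteq\neg\mathsf{Old}\}$ and
\[
A_0=\{\mathsf{Last}(c)\}\cup\{\mathsf{Old}(d)\mid d\in\C_0\setminus\{c\}\}.
\]
There is one action, which is always enabled and has the effects
\[
[\mathsf{Last}(x)]\rightsquigarrow\{\mathsf{Last}(f(x)),\mathsf{Old}(x)\},
\qquad[\mathsf{Old}(x)]\rightsquigarrow\{\mathsf{Old}(x)\}.
\]
A step from a reachable state $s$ has a consistent result iff the call returns a
value outside $\val(s)$. Under the standard semantics, the histories therefore
correspond to the sequences $v_0,v_1,\dots,v_n$, where $v_0=c$ and
$v_1,\dots,v_n$ are distinct values outside $\C_0$. So the KAB is not
run-bounded, and its histories form the full tree of countably infinite
branching. In the last state of such a history, $\mathsf{Last}$ holds of $v_n$
only, $\mathsf{Old}$ holds of all other values of the state, and the map consists
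of $f(v_i)=v_{i+1}$ for $i<n$.

When a closed state formula without $\exC$ is evaluated, each data variable
denotes either an element of $\C_0\setminus\{c\}$ or a value $v_i$ of the current
history. We treat the first possibility by a finite case distinction. In the
second, we represent $v_i$ by the node at depth $i$ on the path to the current
node. Under this representation, equality and the atoms for $\mathsf{Last}$,
$\mathsf{Old}$ and $f$ are MSO-definable from the child relation and the current
node. So are the atoms $[q]$: the ABoxes are consistent and $T$ has no positive
inclusions, so certain answers are obtained by evaluating $q$ on the ABox.

The formula thus translates into an MSO sentence over the full tree of countably
infinite branching. The MSO theory of this tree is decidable \cite{Rab69}. \qed

\end{document}
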